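# Proximal Newton Pursuit for $L_0$ Regularized Least Squares Can Visit $2^{n-o(n)}$ Supports

Claude

*Autonomous unpublished manuscript*

**Abstract.** The proximal Newton pursuit algorithms PSNP and PCSNP of Zhou, Xiu, Wang and Peng identify a support in finitely many iterations. For $L_q$ regularized least squares, a second-order sufficient condition then gives finite termination if $q=0$ and quadratic convergence if $q\in(0,1)$. This paper shows how long "finite" can be. For $q=0$ and a strongly convex loss, counting supports bounds the number of Newton steps by $2^n$. We prove that the base $2$ is optimal: started from zero with the largest constant step size covered by their theory, both algorithms can take unit Newton steps on $2^{n-O(n/\log n)}$ different supports. We also construct one loss that is hard for every $q\in[0,1)$ and every admissible constant step size, provided the penalty parameter is small enough. On it, both algorithms converge to the global minimizer, but only after visiting more than $2^{n/12}$ wrong supports. All our matrices are square and nonsingular, and no bound is placed on their condition numbers.

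## 1 Introduction

We consider the $L_q$ regularized least squares problem

$$\min_{x\in\mathbb R^n}\ F(x):=f(x)+\lambda\|x\|_q^q,\qquad f(x):=\tfrac12\|Ax-b\|^2,\tag{1.1}$$

where $\lambda>0$, $q\in[0,1)$, and $\|x\|_0^0$ is the number of non-zero entries of $x$. The algorithms PSNP and PCSNP of [1] alternate a proximal gradient step with a Newton step on the resulting support. Their supports are eventually constant [1, Theorem 4.1]. Under a second-order sufficient condition at the limit, they terminate for $q=0$ and converge quadratically for $q\in(0,1)$ [1, Corollary 4.2].

These results need no restricted isometry property (RIP), but they give no iteration count. We ask how far they can be made quantitative in terms of the dimension.

### 1.1 Prior arts

**a) Upper bounds.** For $q=0$, thresholding followed by least squares on the support also underlies the primal-dual active set method. With continuation, it converges in finitely many steps under RIP or incoherence, while its inner loop can cycle in general [2]. For the sparsity constrained problem, hard thresholding pursuit recovers an $s$-sparse vector in $O(s)$ iterations under RIP [3], and in $O(s\kappa\log\kappa)$ iterations for a restricted condition number $\kappa$ [4].

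For $q\in(0,1)$, the hybrid Newton methods in [5, 6] have finite support identification, and their Newton-type rates or complexity bounds apply after it. Identification times of the proximal gradient method are bounded in [7] for convex problems. See [6, Section 1.1] for pointers to such bounds for $L_0$ and $L_q$ penalties.

**b) Lower bounds.** Exponentially long paths are known for the simplex method [8], regularization paths [9, 10], Wolfe's method [11] and the active set method for convex maximization [12]. Those methods follow a path one pivot at a time. PSNP can add and remove any number of variables at once, and for $q=0$ it minimizes exactly on every support. We know of no published lower bound for PSNP or PCSNP that is superpolynomial in $n$.

### 1.2 Contributions

Both results concern the starting point $x^0=0$ and instances that satisfy the assumptions of [1, Corollary 4.2].

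**A.** *The exact exponential rate for $q=0$.* For strongly convex losses and constant step sizes, the worst-case number of Newton steps lies between $2^{n-O(n/\log n)}$ and $2^n$ (Proposition 3.1 and Theorem 3.1). Thus finite termination has the same worst-case exponent as enumerating all supports.

The difficulty is that the iterate after a Newton step is determined by its support. Nearly every variable must therefore carry one bit of a counter, and only $o(n)$ variables remain to operate it. We use one small homogeneous controller that serves all digits, each at its own scale. It rewrites a digit in many short steps, so that little objective value is lost. This borrows the idea of slow, almost dissipation-free switching from the thermodynamics of computation [13].

**B.** *One hard loss for all $q\in[0,1)$.* For $n=12m+6$ there is a loss such that, for every $q$, every admissible constant step size and all sufficiently small $\lambda$, support identification takes more than $2^{n/12}$ Newton steps (Theorem 4.1). For PSNP this also holds with the Armijo line search.

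The proof runs a smaller instance twice, a device familiar from [8] and from symmetric threshold networks [14]. Here the restarts must be produced by exact zeros alone, because the thresholds vanish as $\lambda\to0$.

### 1.3 Organization

Section 2 recalls the algorithms and translates them into a dynamics of zero sets. Section 3 treats $q=0$, Section 4 treats arbitrary $q$, and Section 5 concludes.

## 2 Preliminaries

### 2.1 Notation and the algorithms

We write $\mathbf 1_Z$ for the indicator vector of an index set $Z$, and $Q:=A^\top A$. The *zero set* of a vector is the complement of its support.

By [1, Proposition 2.3], there are constants $C_q,C_q'>0$ with the following property. The proximal operator of $t|\cdot|^q$ maps $v$ to $0$ if $|v|<C_qt^{1/(2-q)}$. If $|v|>C_qt^{1/(2-q)}$, it maps $v$ to a single point $w$ with

$$|w|\ge C_q't^{1/(2-q)},\qquad |w-v|=tq|w|^{q-1}.\tag{2.1}$$

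For $q=0$ this is hard thresholding at $\sqrt{2t}$. Ties are broken by a fixed rule.

Fix $\sigma>0$ and $\gamma\in(0,1)$. An iteration of the algorithms in [1] has two parts.

- *Proximal step.* Compute $w^k\in{\rm Prox}_{\alpha_k\lambda\|\cdot\|_q^q}(x^k-\alpha_k\nabla f(x^k))$ and $S^k:={\rm supp}(w^k)$, where $\alpha_k$ is such that
$$F(w^k)\le F(x^k)-\tfrac\sigma4\|w^k-x^k\|^2.\tag{2.2}$$
- *Newton step.* Let $d^k$ be the Newton direction of $F$ at $w^k$ in the variables $S^k$. Set $x^{k+1}=w^k-\beta_kd^k$, where $\beta_k$ is the largest of $1,\gamma,\gamma^2,\dots$ with
$$F(w^k-\beta_kd^k)\le F(w^k)-\tfrac\sigma2\|\beta_kd^k\|^2.\tag{2.3}$$

PSNP always attempts the Newton step, and PCSNP attempts it only if $S^k={\rm supp}(x^k)$. If it is skipped or fails, then $x^{k+1}=w^k$. A *unit* step is one with $\beta_k=1$.

Inequality (2.2) holds whenever $\alpha_k\le\bar\alpha:=1/(\sigma+\|A\|^2)$, see [1, Lemma 4.7]. The analysis in [1] uses a constant $\alpha\in(0,\bar\alpha]$, which we call *admissible*. The implementation in [1] uses the Armijo rule, which takes the largest of $\tau,\tau\gamma,\tau\gamma^2,\dots$ satisfying (2.2).

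Suppose that $q=0$ and $Q\succeq\sigma I$. Then $w^k-d^k$ minimizes $f$ over the vectors supported in $S^k$. It lowers $f$ by $\frac12\langle Qd^k,d^k\rangle$ and does not enlarge the support. Hence every attempted Newton step is a unit step.

### 2.2 Equilibria and runs

It is convenient to specify the inverse Hessian. Given $G\succ0$ and $u\in\mathbb R^N$, let

$$f(x)=\tfrac12\langle G^{-1}(x-u),x-u\rangle,\tag{2.4}$$

so that $A=G^{-1/2}$ and $b=Au$. The gradient at $x=u+G\mu$ is $\mu$.

The *equilibrium* of an index set $Z$ is the unique pair $(x,\mu)$ with $x=u+G\mu$, $x_Z=0$ and ${\rm supp}(\mu)\subseteq Z$. This $x$ minimizes $f$ subject to $x_Z=0$. We call the indices in $Z$ *locked* and the $\mu_i$ their *multipliers*.

One extra variable lets us prescribe the gradient at the origin.

**Lemma 2.1.** *Let $\mu^0\in\mathbb R^N$ and let $\mathcal M\subset\mathbb R^N$ be finite. Then $(G,u)$ can be extended by one index to $(\tilde G,\tilde u)$ such that $\tilde G\succ0$ and $\tilde u+\tilde G(\mu^0;1)=0$. Moreover, for each $\mu\in\mathcal M$, the vector $\tilde u+\tilde G(\mu;0)$ is $u+G\mu$ followed by a non-zero entry.*

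*Proof.* Put $g=-u-G\mu^0$, $\tilde G=\begin{pmatrix}G&g\\ g^\top&t\end{pmatrix}$ and $\tilde u=(u;-\langle g,\mu^0\rangle-t)$, and take $t$ large. ∎

**Definition 2.1.** Give each index a threshold $a_i>0$. Sets $Z_1,\dots,Z_T$ with equilibria $(x^k,\mu^k)$ form a *run* if, for every $k<T$, we have $|\mu_i^k|\ne a_i$ for all $i$ and

$$Z_{k+1}=\{i:\ x_i^k=0,\ |\mu_i^k|<a_i\}.\tag{2.5}$$

Thus a variable is locked when it lands on zero, and unlocked when its multiplier exceeds its threshold.

**Lemma 2.2.** *Let $Z_1,\dots,Z_T$ be a run in $N$ variables. Let $n\ge N+2$, $\lambda,\sigma>0$ and $\theta\in(0,1]$. Then there are $A\in\mathbb R^{n\times n}$ with $Q\succeq3\sigma I$ and $b\in\mathbb R^n$ with the following property. For $q=0$, $\alpha=\theta\bar\alpha$ and $x^0=0$, the $k$-th Newton step of PSNP or PCSNP, $k\le T$, is taken on a support that omits exactly $Z_k$ among the first $N$ variables.*

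*Proof.* Apply Lemma 2.1 with $\mathcal M=\{\mu^1,\dots,\mu^T\}$, where $\mu_i^0=0$ on $Z_1$ and $\mu_i^0=2a_i$ elsewhere. Give the new index the threshold $1/2$. The run can now be preceded by the set $Z_0$ of all indices, whose equilibrium point is the origin.

For a positive diagonal matrix $D$, replacing $(G,u,a)$ by $(DGD,Du,D^{-1}a)$ preserves runs. Take $D$ to be a small multiple of ${\rm diag}(a)$. We may then assume that all thresholds equal one number $a$ and that $G^{-1}\succeq3\sigma I$.

Let $\alpha$ be small, and use the penalty parameter $\alpha a^2/2$ for the moment. The proximal step is then hard thresholding at $\alpha a$. Let $(x,\mu)$ be the equilibrium of $Z_k$, $0\le k<T$, and let $\mu'$ keep only the entries of $\mu$ with $|\mu_i|>a$. For small $\alpha$, the proximal step from $x$ gives $w=x-\alpha\mu'$, whose zero set is $Z_{k+1}$. So PSNP moves to the equilibrium point of $Z_{k+1}$.

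If PCSNP skips this Newton step, it next thresholds

$$w-\alpha\nabla f(w)=x-\alpha(\mu+\mu')+O(\alpha^2).$$

For small $\alpha$ the result again has zero set $Z_{k+1}$. The Newton step is now taken and reaches the same point. Since the run is finite, one $\alpha$ works for all $k$.

Multiplying $u$ by $t$ and the penalty parameter by $t^2$ multiplies all iterates by $t$, so we can obtain the prescribed $\lambda$. Finally, append $n-N-1\ge1$ variables, each contributing $\frac12(\theta/\alpha-\sigma)x_i^2$ to $f$. They stay zero, and for small $\alpha$ they give $\|A\|^2=\theta/\alpha-\sigma$. ∎

## 3 The Exact Exponential Rate for $q=0$

The upper bound is the usual counting argument.

**Proposition 3.1.** *Let $q=0$ and $Q\succeq\sigma I$, and let $\alpha$ be admissible. Then PSNP and PCSNP take at most $2^n$ Newton steps before their iterates become constant.*

*Proof.* If the Newton steps of iterations $k<l$ have the same support, then $x^{k+1}=x^{l+1}$. By (2.2) and (2.3), $x^{k+2}=x^{k+1}$, so $x^{k+1}$ is a fixed point. Such a repetition occurs among any $2^n+1$ Newton steps. ∎

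**Theorem 3.1 (Sharpness of finite termination).** *There are absolute constants $C$ and $n_0$ such that the following holds. For every $n\ge n_0$, $\lambda,\sigma>0$ and $\theta\in(0,1]$, there are $A\in\mathbb R^{n\times n}$ with $A^\top A\succeq3\sigma I$ and $b\in\mathbb R^n$ for which PSNP and PCSNP, with $q=0$, $x^0=0$ and $\alpha=\theta\bar\alpha$, take unit Newton steps on at least*

$$2^{\,n-Cn/\log n}$$

*different supports.*

The bound $A^\top A\succeq3\sigma I$ implies the second-order sufficient condition of [1] on every support. It also implies the requirement $\sigma<\sigma_*$ made there.

By Lemma 2.2, it suffices to construct a long run. We describe the variables as affine functions $\xi_i(y)=u_i+\langle v_i,y\rangle$ on a Euclidean space, with linearly independent $v_i$, and take $G$ to be the Gram matrix of the $v_i$. The equilibrium of $Z$ is then characterized by

$$y=\sum_{i\in Z}\mu_iv_i,\qquad \xi_i(y)=0\quad(i\in Z),\tag{3.1}$$

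and $x_i=\xi_i(y)$. Fix integers $B\ge2$ and $L\ge1$, and set

$$K=2^B,\qquad\rho=2\sqrt K\ge4,\qquad\varepsilon=K^{-18}.$$

The run will count down through all $L$-digit numbers in base $K$. Two more parameters, a large $a$ and a small $\delta>0$, are chosen in Section 3.3.

### 3.1 The tape

There are four *tracks*, each with its own list of bits.

- The *digit* track has bits $i=1,\dots,B$, with $c_i=2^{(i-1)/2}$.
- The *battery* track has one bit $i=1$, with $c_1=\sqrt K$.
- The two *anchor* tracks have no bits.

Put $h_i=c_i/(1+i\varepsilon)$. On each track, $\|h\|^2\le\|c\|^2\le K$.

Each track has two *handle* coordinates $s^+,s^-$. At each level $j=0,\dots,L$ it has a *cell*, with one coordinate $z_i$ per bit and two coordinates $e^+,e^-$. There is one further coordinate $R$, the *reservoir*. All these coordinates are orthonormal. Let $W$ be the nine-dimensional space of the handles and the reservoir.

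The cell at level $j$ contributes the following affine functions.

| Name | Function | Threshold |
|---|---|---|
| bit $i$ | $z_i-\rho^jc_i$ | $2\rho^jc_i$ |
| clutch $\pm$ | $2K\rho^j+\langle h,z\rangle+\delta e^\pm-s^\pm/\varepsilon$ | $a\rho^j$ |

This gives $B+9$ functions per level. Their gradients are linearly independent, since every clutch has its own coordinate $e^\pm$ and different bits use different coordinates.

The *content* $M$ of a cell is its set of locked bits. We identify the content of a digit cell with the number $\sum_{i\in M}c_i^2\in\{0,\dots,K-1\}$. Define the *rest position*

$$\pi(M):=2K+\sum_{i\in M}h_ic_i\in[2K,3K].$$

Different contents have different rest positions, because $\sum_i|h_ic_i-c_i^2|\le KB\varepsilon<1/2$.

A cell is *attached* if its two clutches are locked. The two clutches will always be locked or unlocked together, and at most one cell per track will be attached.

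For now, suppose an external force $r\in W$ acts. This means that the first equation in (3.1) becomes $y=r+\sum_{i\in Z}\mu_iv_i$. The tracks then decouple, and $R$ equals the reservoir component of $r$.

In an unattached cell, $z_i=\rho^jc_i$ for $i\in M$, with multiplier $\rho^jc_i$, and all other coordinates vanish. Hence (2.5) preserves its content. If no cell of a track is attached, then $s^\pm=r^\pm$.

We use three *commands*, which prescribe the force $(r^+,r^-)$ on the handles of a track. They are written for level $0$. At level $j$, all forces, coordinates and multipliers are multiplied by $\rho^j$.

- **Idle**: $r^\pm=0$.
- **Grab**$(M)$, used when no cell is attached: $r^\pm=\varepsilon\pi(M)$.
- **Hold**$(\varphi,\psi)$, used when the cell is attached and has known content $M$: $r^\pm=s^\pm+\mu^\pm/\varepsilon$, where
$$\mu^\pm=\tfrac\varphi2\pm\psi,\qquad z_i=\begin{cases}c_i,&i\in M,\\ \varphi h_i,&i\notin M,\end{cases}\qquad s^\pm=\varepsilon\big(2K+\langle h,z\rangle+\delta^2\mu^\pm\big).\tag{3.2}$$

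Substitution shows that (3.2) is the equilibrium under Hold. Here $e^\pm=\delta\mu^\pm$, the clutches have multipliers $\mu^\pm$, and a locked bit has multiplier $c_i-\varphi h_i$. We call $\varphi$ the *load*.

On an attached cell, Idle is the same as Hold$(\varphi_0,0)$ with

$$\varphi_0=-\frac{2\varepsilon^2\pi(M)}{1+\varepsilon^2\delta^2+2\varepsilon^2\sum_{i\notin M}h_i^2}\in(-\varepsilon,0).$$

In that case $s^+=s^-=-\varphi_0/(2\varepsilon)>0$.

On the digit and battery tracks we only use loads $\varphi\in(-\varepsilon,1+B\varepsilon]$, and the load $\varphi=4$ when all bits are locked. We always take $\psi\in\{0,2a\}$.

**Lemma 3.1.** *Suppose that $a>|\varphi|$ for every load used and that $\delta$ is small enough. Then rule (2.5) makes exactly the following changes on a track.*

1. *Grab$(M)$ at level $j$ attaches the cell at level $j$ if and only if its content is $M$.*
2. *Hold with $\varphi=1+i\varepsilon$ locks bit $i$, and Hold with $\varphi=4$ unlocks all bits.*
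3. *Hold with $\psi=2a$ detaches the cell.*

*Proof.* The clutches of an unattached cell at level $j'$ with content $M'$ have the values $\rho^{j'}\pi(M')-s^\pm/\varepsilon$. Under a command at level $j$, the number $s^\pm/\varepsilon$ is either $0$ or lies in $\rho^j(3K/2,4K)$. Since $\rho\ge4$, these clutches can vanish only if $j'=j$. As rest positions are distinct, this gives 1.

In an attached cell, an unlocked bit has the value $\rho^j(\varphi h_i-c_i)$, which vanishes exactly when $\varphi=1+i\varepsilon$. For a locked bit, $|c_i-\varphi h_i|<2c_i$ if $\varphi\in(-\varepsilon,1+B\varepsilon]$, while $|c_i-4h_i|>2c_i$. This gives 2.

Finally, $|\varphi/2|<a<|\varphi/2\pm2a|$, which gives 3. ∎

### 3.2 The program

A head moves along the levels in one of two states, $U$ (up) or $D$ (down). It reads the digit $m$ at its level and acts according to the following table. The last two columns are explained below.

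| State, digit | Rewrites, in order | Move, new state | Largest $\Delta$ | Final $\Delta$ |
|---|---|---|---|---|
| $U$, $m\ge1$ | empty the battery; digit $\to m-1$; fill the battery | down, $D$ | $0$ | $-1$ |
| $U$, $m=0$ | empty the battery | up, $U$ | $0$ | $-K$ |
| $D$, $m=0$ | digit $\to K-1$; fill the battery | down, $D$ | $2K-1$ | $2K-1$ |
| $D$, $m\ge1$ | none | up, $U$ | $0$ | $0$ |

Initially all bits are locked, so every digit is $K-1$ and every battery is full. The head is at level $1$ in state $U$, and the only attached cell is that of anchor 1 at level $1$.

Regard the digits at levels $1,\dots,L$ as a number, with level $1$ least significant, and suppose it is positive. The head climbs over the zero digits and empties their batteries. It decrements the first non-zero digit. It then descends, refilling the digits and batteries it passed, and turns at level $0$, whose digit is always $K-1$. It thus returns to level $1$ in state $U$, with all batteries full and the number decreased by one. We stop when the number reaches $0$.

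An *instruction* consists of one command per track and a reservoir force $R>0$. It is executed at the level $j$ of the head, with its force multiplied by $\rho^j$. Unless stated otherwise, anchor 1 receives Hold$(\varphi,0)$ and the other tracks receive Idle. The anchor loads are chosen in Section 3.3.

Each state $X\in\{U,D\}$ has a *routine*, which is the following tree of instructions.

1. **Read.** For $m=0,1,\dots$, a *probe* applies Grab$(m)$ to the digit track, and a *test* then applies Idle to it. If the cell is unattached, the test is followed by the next probe. Otherwise it is followed by the branch $(X,m)$. This branch starts with Hold$(0,2a)$ on the digit track and continues with 2 and 3.
2. **Rewrite.** A rewrite from content $M$ to $M'$ starts with Grab$(M)$. It continues with Hold$(\varphi,0)$ for the successive loads
$$0,\varepsilon,2\varepsilon,\dots,1;\qquad 1+i\varepsilon\ \ (i\notin M);\qquad 4;\qquad 1+i\varepsilon\ \ (i\in M');\qquad 1,1-\varepsilon,\dots,\varepsilon,$$
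and ends with Hold$(0,2a)$.
3. **Move** to level $j'=j\pm1$. This takes six instructions, the last of which is the *exit*. Here "Release" means Hold with $\psi=2a$, and anchor 2 always acts at level $j$.

| | 1 | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|
| anchor 1 | Hold at $j$ | Release at $j$ | Grab at $j'$ | Hold at $j'$ | Hold at $j'$ | Hold at $j'$ |
| anchor 2 | Grab | Hold | Hold | Release | Idle | Idle |

The exit is followed by the first probe of the new state, executed at level $j'$. By Lemma 3.1, these routines carry out the table.

Different nodes of the two trees count as different instructions. A path through a routine has at most $2K+7+3(2/\varepsilon+2B+4)\le7/\varepsilon$ instructions. Hence there are at most $14K/\varepsilon\le K^{21}$ instructions in total, *whatever the value of $L$*.

It remains to set the reservoir forces. From now on, coordinates are divided by $\rho^j$, where $j$ is the level of the head. For an instruction $J$, let $\Delta_J$ be the total change of $\|z\|^2$ in the digit and battery cells caused by the rewrites of the routine so far. In particular, $\Delta_J=0$ before the first rewrite.

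The table lists the final value of $\Delta$. It also lists its largest value, up to an excess of at most $3KB\varepsilon$. This follows from $\|z\|\le(1+B\varepsilon)\|c\|$.

Let $E_U=1/8$ and $E_D=2K$. If $J$ is the $k$-th instruction on a path of routine $X$ and is not an exit, define

$$R_J^2=E_X-\Delta_J-k\varepsilon^{3/2}.\tag{3.3}$$

At an exit, let $R_J^2=\rho^2E_U=K/2$ for a move up and $R_J^2=\rho^{-2}E_D=1/2$ for a move down.

We have $3KB\varepsilon+7\varepsilon^{1/2}<1/16$. The table therefore shows that $R_J>1/4$ for every $J$, and that $R$ strictly decreases at every exit.

The *reading* $p_J\in W$ is the $W$-part of the equilibrium under the force $r_J$ of instruction $J$. Each instruction has one reading, except that a test can have two. These differ only in the digit handles, on which the test exerts no force. So $\langle r_J,p_J\rangle$ is always well defined.

The formulas for forces and readings extend continuously to $\delta=0$. There, $s^+=s^-$ on every track, and the readings do not depend on $a$ or on the anchor loads.

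For $\delta=0$, let $\hat p_J$ be the reading that precedes $J$, expressed in the scale of $J$. It is determined by $J$. Indeed, only the first probe of a routine $X$ has several predecessors. All of them leave $R=\sqrt{E_X}$, the handles of anchor 1 at $2K\varepsilon$, and the other handles at $0$.

The next inequality will make the controller positive definite.

**Lemma 3.2.** *For $\delta=0$, the number $\Lambda_J:=\langle r_J,\hat p_J-p_J\rangle$ is positive for every instruction $J$. It does not depend on $a$ or on the anchor loads.*

*Proof.* Hats denote values at the preceding instruction. At an exit only the reservoir changes, so $\Lambda_J=R(\hat R-R)>0$.

Let $J$ be any other instruction. A track contributes $0$ to $\Lambda_J$ under Idle and $2s(\hat s-s)$ under Grab. Under Hold we have $r^++r^-=2s+\varphi/\varepsilon$, so it contributes

$$2s(\hat s-s)+\varphi\langle h,\hat z-z\rangle.$$

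All handles lie in $[0,4K\rho\varepsilon]$. Hence the terms $2s(\hat s-s)$ of the four tracks sum to at least $-512K^3\varepsilon^2$.

The term $\varphi\langle h,\hat z-z\rangle$ vanishes on anchors, which proves the independence claim. It also vanishes at the first instruction of a branch, where $\varphi=0$.

Within a rewrite, locked bits have $\hat z_i=z_i$, and unlocked bits have $z_i=\varphi h_i$. Therefore

$$\varphi\langle h,\hat z-z\rangle=\langle z,\hat z-z\rangle=\tfrac12(\hat\Delta-\Delta)-\tfrac12\|\hat z-z\|^2.\tag{3.4}$$

Each ratio $z_i/h_i$ either changes by at most $\varepsilon$ or stays within $[1,1+B\varepsilon]$. Thus $\|\hat z-z\|\le B\varepsilon\sqrt K$ and $|\hat\Delta-\Delta|\le2K^2\varepsilon$. At all instructions other than these Holds, $\hat\Delta=\Delta$.

By (3.3), $\hat R^2-R^2=\Delta-\hat\Delta+\varepsilon^{3/2}$. This includes the first probe, where $\hat R^2=E_X$ and we set $\hat\Delta=0$. Since $\hat R+R>1/2$, we get $|\hat R-R|\le5K^2\varepsilon$. The reservoir contributes

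$$R(\hat R-R)=\tfrac12(\Delta-\hat\Delta)+\tfrac12\varepsilon^{3/2}-\tfrac12(\hat R-R)^2.\tag{3.5}$$

The first-order terms in (3.4) and (3.5) cancel. Hence

$$\Lambda_J\ge\tfrac12\varepsilon^{3/2}-(513K^3+13K^4)\varepsilon^2\ge\big(\tfrac12K^9-142K^4\big)\varepsilon^2>0,$$

because $K\ge4$. ∎

### 3.3 The controller

We now replace the external force by one variable per instruction. Write $I\to J$ if $J$ can follow $I$. An instruction together with its reading determines its successor. Every directed cycle contains a whole Move, so there are no loops and no cycles of length two.

**Lemma 3.3.** *The anchor loads, $a$ and $\delta>0$ can be chosen so that Lemma 3.1 applies and there is a matrix $\Gamma\succ0$ with the following property. For every instruction $I$ and each of its readings $p$,*

$$\langle r_J,p\rangle+\Gamma_{IJ}=0\iff J=I\ \text{ or }\ J\text{ is the successor of }(I,p).\tag{3.6}$$

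*Proof.* Define $\Gamma_{JJ}=-\langle r_J,p_J\rangle$. For an arc $I\to J$, define $\Gamma_{IJ}=\Gamma_{JI}=-\langle r_J,p\rangle$, where $p$ is the reading of $I$ that leads to $J$. Let the other entries be $0$ for now. The implication "$\Leftarrow$" in (3.6) then holds for all parameter values.

First take $\delta=0$. Every instruction $J$ gives Hold to at least one anchor. Choose one such anchor, and give load $0$ to the other if it is also held. The load of the chosen anchor enters $\langle r_J,\hat p_J\rangle$ with the coefficient $\hat s/\varepsilon>0$. We can therefore arrange

$$\langle r_J,\hat p_J\rangle=-\zeta_J$$

for arbitrary numbers $\zeta_J$. Then $\Gamma_{JJ}=\Lambda_J+\zeta_J$. On an arc $I\to J$ we get $\Gamma_{IJ}=\omega\zeta_J$, where $\omega\in\{1,\rho,\rho^{-1}\}$ is the change of scale along the arc. By Lemma 3.2, $\Gamma\succ0$ for small $\zeta$.

Two kinds of pairs joined by an arc must give a non-zero value in (3.6).

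- *$I$ is a test and $J$ is the successor for its other reading $p'$.* The value is $\langle r_J,p-p'\rangle$. The vector $p-p'$ has equal non-zero entries on the two digit handles and vanishes elsewhere. The digit command of $J$ is Grab or Hold$(0,2a)$, so $r^++r^->0$ there. Hence the value is non-zero.
- *$J\to I$.* The value is $\langle r_J,p\rangle+\omega\zeta_I$, and its first term does not depend on $\zeta_I$. Hence it vanishes only on a hyperplane of vectors $\zeta$.

Choose a small $\zeta$ outside these finitely many hyperplanes. This fixes the anchor loads. None of the inner products above depends on $a$, so we may next choose $a$ larger than the modulus of every load.

Now choose $\delta>0$ small, and define $\Gamma$ by the same formulas. By continuity, $\Gamma$ remains positive definite and the two kinds of values remain non-zero. Lemma 3.1 also applies.

Finally, give small generic symmetric values to the entries $\Gamma_{IJ}$ with $I\ne J$ and no arc between $I$ and $J$. This makes all remaining values in (3.6) non-zero and changes no other value. ∎

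*Proof of Theorem 3.1.* In a new orthogonal space, take vectors $g_J$ with Gram matrix $\Gamma$. For each instruction add the function

$$\xi_J(y,y')=\langle r_J,y\rangle+\langle g_J,y'\rangle$$

with threshold $1/2$. Since $\Gamma\succ0$, all gradients remain linearly independent.

Suppose the program is about to execute $I$ at level $j$. Let $Z$ consist of $I$ and the currently locked tape functions. Let $y$ be the equilibrium of the tape under the force $\rho^jr_I$, with reading $p$, and put $y'=\rho^jg_I$. Then

$$\xi_J(y,y')=\rho^j\big(\langle r_J,p\rangle+\Gamma_{IJ}\big).$$

By (3.6), $\xi_I(y,y')=0$. So $(y,y')$ satisfies (3.1) for $Z$, and the multiplier of $I$ is $\rho^j>1/2$.

Rule (2.5) therefore unlocks $I$, locks its successor and no other instruction, and updates the tape as in Lemma 3.1. By induction, the whole execution of the program is a run. The counter takes $K^L$ values, so this run contains at least $2^{BL}$ different sets. It uses

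$$N\le(L+1)(B+9)+K^{21}$$

variables.

For large $n$, take $B=\lfloor(\log_2n)/42\rfloor$, so that $K^{21}\le\sqrt n$, and take $L=\lfloor(n-\sqrt n-2)/(B+9)\rfloor-1$. Then $N+2\le n$ and

$$BL\ge n-\sqrt n-2-\frac{9n}{B+9}-2B=n-O(n/\log n).$$

Lemma 2.2 completes the proof. ∎

**Remark 3.1.** All threshold comparisons in the proof of Lemma 2.2 are strict. The same supports are therefore visited on an open set of data $(A,b)$, and exact cancellations are only a tool of the construction. The theorem is asymptotic, and we have not optimized $C$ or $n_0$. In our instances, $\|A\|$ is attained on the appended variables, which never enter the support.

## 4 An Exponential Lower Bound for Every $q\in[0,1)$

As $\lambda\to0$, the proximal threshold has order $\lambda^{1/(2-q)}$, whereas the bias caused by the penalty has order $\lambda$. For $q<1$ the threshold dominates. Both algorithms then follow a dynamics that distinguishes only zero from non-zero entries. We make this dynamics exponentially long.

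### 4.1 Long chains

**Definition 4.1.** Let $G\succ0$ and let $T$ be even. Distinct non-empty sets $Z_1,\dots,Z_T$, with $Z_{T+1}=Z_{T+2}=\emptyset$, form a *chain* for $(G,u)$ if the following hold.

- (a) For $1\le k\le T+1$, the sets $Z_k$ and $Z_{k+1}$ are disjoint, and $v^k:=u+G\mathbf 1_{Z_k}$ has zero set $Z_k\cup Z_{k+1}$.
- (b) There is a set $P$ such that, for $k\le T$, $|Z_k\cap P|$ is $1$ for odd $k$ and $0$ for even $k$.
- (c) $Z_T=\{l\}$, and $l$ belongs to no other $Z_k$.

**Lemma 4.1.** *For every $m\ge0$ there is a chain of length $2^{m+2}-2$ in $6m+2$ variables.*

*Proof.* For $m=0$, take $G=\begin{pmatrix}2&1\\1&1\end{pmatrix}$, $u=(-2;-1)$, $Z_1=P=\{1\}$ and $Z_2=\{2\}$.

Given a chain of length $T$, add six indices $a_t,a_t',p_t$ for $t=1,2$. The new sequence consists of

$$Z_1\cup\{a_t\},\quad Z_2\cup\{a_t'\},\quad Z_3\cup\{a_t\},\quad\dots,\quad Z_T\cup\{a_t'\},\quad\{p_t\},$$

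first for $t=1$ and then for $t=2$. It has $2T+2$ distinct sets, and consecutive sets are disjoint. It satisfies (b) with the set $\{a_1,p_1,a_2'\}$, and (c) with $p_2$.

To obtain (a), encode $(G,u)$ by $\Phi(\mu)=\frac12\langle G\mu,\mu\rangle+\langle u,\mu\rangle$, so that $v^k=\nabla\Phi(\mathbf 1_{Z_k})$. We use the names of the new indices also for the new coordinates. Put

$$\iota=a_1+a_2-\sum_{i\in P}\mu_i,$$

$$\theta_1=a_1+a_1',\qquad\theta_2=\theta_1+p_1,\qquad\theta_3=\theta_2+a_2+a_2',\qquad\theta_4=\theta_3+p_2.$$

Choose vectors $g^1,g^2$ such that $u+g^1$ has zero set $Z_1$, $u+g^2$ has no zero entry, and $\langle g^t,\mathbf 1_{Z_k}\rangle\ne g_l^t$ for $k<T$. By (c), the last requirement is met by taking $g_l^t$ large. Define $\Phi^+=\Phi_0+M\Psi$, where

$$\Psi=\tfrac12\iota^2+\tfrac12\sum_{r=1}^4(\theta_r-1)^2,$$

$$\begin{aligned}\Phi_0={}&\Phi(\mu)+\eta\mu_l\iota-\eta a_1a_2+\sum_{t=1}^2p_t\big(\langle g^t,\mu\rangle-g_l^t+\tfrac12g_l^tp_t\big)\\&+\eta'\big[(a_1+a_1')(a_2+a_2'+p_2)+p_1(a_2'+p_2)\big].\end{aligned}$$

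*Positive definiteness.* The kernel of $\nabla^2\Psi$ is given by $\iota=0$, $p_t=0$ and $a_t'=-a_t$. On this kernel, the quadratic part of $\Phi_0$ equals

$$\tfrac12\langle G\mu,\mu\rangle-\tfrac\eta4\Big(\sum_{i\in P}\mu_i\Big)^2+\tfrac\eta4(a_1-a_2)^2.$$

For small $\eta>0$ this is positive definite on the kernel. Since $\nabla^2\Psi\succeq0$, compactness of the unit sphere gives $\nabla^2\Phi^+\succ0$ for large $M$.

*Zero sets.* Divide the new sequence into four phases, marked by the groups $\{a_1,a_1'\}$, $\{p_1\}$, $\{a_2,a_2'\}$ and $\{p_2\}$. Regard the empty set as a fifth phase. At all the corresponding indicator vectors, $\iota=0$.

In phase $r$, the entries of $\nabla\Psi$ in a group $r'<r$ equal $r'-r$, and all its other entries vanish. For large $M$, the entries of $\nabla\Phi^+$ in earlier groups are therefore non-zero. The remaining entries equal those of $\nabla\Phi_0$, which we now check.

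- At $Z_k\cup\{a_t\}$ or $Z_k\cup\{a_t'\}$ with $k<T$, the old entries form $v^k$. The entries $a_t$ and $a_t'$ vanish, and the entry $p_t$ does not.
- At $Z_T\cup\{a_t'\}$, the old entries form $v^T-\eta\mathbf 1_P$. For small $\eta$ its zero set is $\{l\}$, since $l\notin P$. The entries $a_t'$ and $p_t$ vanish, and the entry $a_t$ equals $\eta$.
- At $\{p_t\}$, the old entries form $u+g^t$ and the entry $p_t$ vanishes. For $t=1$ the entry $a_2$ also vanishes.
- At the empty set, the old entries form $u$, which has no zero entry.
- The entries $a_2,a_2',p_2$ in phase 1 and $a_2',p_2$ in phase 2 each equal $\eta'$ plus a term independent of $\eta'$ and $M$. They are non-zero for generic $\eta'$.

Choosing $\eta$, $\eta'$ and $M$ in this order gives (a). ∎

PCSNP takes two proximal steps between Newton steps, and the second must not enlarge the support. We ensure this by making the columns of the chain variables orthogonal.

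**Lemma 4.2.** *Let $\sigma>0$, $m\ge0$, $n=12m+6$ and $T=2^{m+2}-2$. There are $A\in\mathbb R^{n\times n}$ with $Q\succeq3\sigma I$, a vector $b$, and distinct sets $Z_1,\dots,Z_{T+1}=\emptyset$ with the following properties. Let $\bar x^0=0$, and for $k\ge1$ let $\bar x^k$ minimize $f$ subject to $x_{Z_k}=0$.*

1. *For $0\le k\le T$, one gradient step from $\bar x^k$ with any $\alpha>0$ gives a point with zero set $Z_{k+1}$.*
2. *The same holds after two gradient steps with any $\alpha\in(0,\|A\|^{-2}]$.*
3. *The point $\bar x^{T+1}=A^{-1}b$ has no zero entry.*

*Proof.* Take the chain of Lemma 4.1. Apply Lemma 2.1 with $\mathcal M=\{\mathbf 1_{Z_k}:1\le k\le T+1\}$ and with $\mu^0$ the indicator of the complement of $Z_1$. Call the result $(G,u)$ again, and let $Z_0$ be the complement of $Z_1$ among its $6m+3$ indices.

Now $v^k=u+G\mathbf 1_{Z_k}$ has zero set $Z_k\cup Z_{k+1}$ for $0\le k\le T+1$. Moreover, $v^0=0$ and $v^k\ne0$ for $k\ge1$. Let $f_0$ be the loss (2.4).

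Choose an orthogonal matrix $V$ such that $V\mathbf 1_{Z_0},Vv^1,\dots,Vv^{T+1}$ have no zero entries. For a large number $D$, put $\Theta=(DI-G^{-1})^{1/2}$ and

$$f(v,z)=f_0(v)+\tfrac12\big\|z+V\Theta v+3V\Theta^{-1}\mathbf 1_{Z_0}\big\|^2,\qquad\nabla^2f=\begin{pmatrix}DI&\Theta V^\top\\ V\Theta&I\end{pmatrix}.$$

This is a positive definite quadratic with minimum value $0$, so it has the form in (1.1). Also $\|A\|^2\ge D$, and $\Theta/\sqrt D\to I$ as $D\to\infty$.

For $k\ge1$ we have $\bar x^k=(v^k;z^k)$ with

$$z^k=-V\Theta v^k-3V\Theta^{-1}\mathbf 1_{Z_0}=-\sqrt D\,\big(Vv^k+o(1)\big).$$

The gradient there is $(\mathbf 1_{Z_k};0)$. The first two gradient iterates are

$$\big(v^k-\alpha\mathbf 1_{Z_k};\ z^k\big),\qquad\big(v^k-\alpha(2-\alpha D)\mathbf 1_{Z_k};\ z^k+\alpha^2V\Theta\mathbf 1_{Z_k}\big).$$

From the origin, they are

$$-\alpha\big(4\cdot\mathbf 1_{Z_0};\ 3V\Theta^{-1}\mathbf 1_{Z_0}\big),\qquad-\alpha\Big((8-4\alpha D-3\alpha)\mathbf 1_{Z_0};\ D^{-1/2}\big[(6-4\alpha D)V\mathbf 1_{Z_0}+o(1)\big]\Big),$$

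where $o(1)$ is uniform in $\alpha\le1/D$. For large $D$, these formulas give 1–3.

Properties 1–3 are invariant under multiplying $f$ by a positive constant. So we can also arrange $Q\succeq3\sigma I$. ∎

### 4.2 Late support identification

**Theorem 4.1.** *Let $\sigma>0$, $m\ge0$ and $n=12m+6$. There are $A\in\mathbb R^{n\times n}$ with $A^\top A\succeq3\sigma I$ and $b\in\mathbb R^n$ with the following property. For every $q\in[0,1)$ and every admissible $\alpha$, there is $\lambda_0>0$ such that, for all $\lambda\in(0,\lambda_0)$, PSNP and PCSNP started at $x^0=0$ behave as follows.*

1. *They converge to the unique global minimizer $x^*$ of (1.1), and $\nabla^2F(x^*)\succ0$.*
2. *Their first $2^{m+2}-2>2^{n/12}$ Newton steps are unit steps on distinct supports, all different from ${\rm supp}(x^*)$.*

*For PSNP, the same holds with the Armijo rule for any fixed $\tau>0$ and $\gamma\in(0,1)$.*

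*Proof.* Use Lemma 4.2. The constants in $O(\cdot)$ may depend on everything except $\lambda$. We show by induction on $k\le T+1$ that the iterate after $k$ Newton steps is $\bar x^k+O(\lambda)$. This is clear for $k=0$.

Assume it for some $k\le T$, and let $\bar w$ be the first gradient iterate from $\bar x^k$. The argument of the proximal operator is $\bar w+O(\lambda)$. Its entries in $Z_{k+1}$ are $O(\lambda)=o(\lambda^{1/(2-q)})$, so they are mapped to zero.

Its other entries are bounded away from zero. By (2.1) they move by $O(\lambda^{1/(2-q)})$, so they stay bounded away from zero. Applying (2.1) again shows that they move by only $O(\lambda)$. Hence the proximal point is $w=\bar w+O(\lambda)$, and its zero set is $Z_{k+1}$.

If PCSNP skips the Newton step here, repeat this argument with the second gradient iterate as $\bar w$. The support is unchanged, so the Newton step is then attempted.

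On the support of $w$, the gradient and Hessian of $F$ differ from those of $f$ by $O(\lambda)$. The Newton direction is therefore $d=\bar d+O(\lambda)$, where $\bar d=\bar w-\bar x^{k+1}$. We check (2.3) for the unit step.

- If $\bar d\ne0$, then $F(w-d)-F(w)\to-\frac12\langle Q\bar d,\bar d\rangle\le-\frac{3\sigma}2\|\bar d\|^2$ as $\lambda\to0$.
- If $\bar d=0$, then the restricted Hessian of $F$ is within $O(\lambda)$ of that of $f$ on the whole segment from $w$ to $w-d$. Taylor's formula gives $F(w-d)-F(w)=-\frac12\langle Qd,d\rangle+O(\lambda)\|d\|^2$.

In both cases the unit step is accepted for small $\lambda$, and it gives $\bar x^{k+1}+O(\lambda)$. This completes the induction. The first $T$ Newton steps are thus taken on the complements of the distinct non-empty sets $Z_1,\dots,Z_T$.

After $T+1$ Newton steps, $F=O(\lambda)$. All later points $x^k$ and $w^k$, and all global minimizers, therefore lie in a ball of radius $O(\sqrt\lambda)$ around $A^{-1}b$. On this ball all entries are bounded away from zero and $\nabla^2F=Q+O(\lambda)\succ0$. So $F$ has a unique global minimizer $x^*$. It has full support and is the only stationary point in the ball.

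By (2.2), $w^k-x^k\to0$. The optimality condition of the proximal step then gives $\nabla F(w^k)\to0$, and hence $x^k\to x^*$.

Under the Armijo rule, backtracking stops at the latest when $\alpha_k\le\bar\alpha$. The step sizes thus lie in a finite set that does not depend on $\lambda$. The argument for PSNP uses only properties 1 and 3 of Lemma 4.2, so it applies unchanged. ∎

## 5 Conclusion

For strongly convex $L_0$ regularized least squares and admissible constant step sizes, PSNP and PCSNP need $2^{n-o(n)}$ Newton steps in the worst case. For every $q\in[0,1)$ and small $\lambda$, they can need exponentially many Newton steps to identify the support, even when they converge to the global minimizer. Under the assumptions of [1], neither finite termination nor finite identification can therefore be strengthened to a bound polynomial in the dimension.

The instances are designed for the worst case, and they do not conflict with bounds that assume RIP or depend on a condition number. For $q\in(0,1)$, the base $2^{1/12}$ is not claimed to be optimal. Whether $2^{n-o(n)}$ supports can occur in that case remains open.
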